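\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calT}{\mathcal T}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\Zaff}{\calZ_{\mathrm{aff}}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Coupling removes aliasing]{Coupling removes aliasing: a sampling theorem for the Koopman operator of interconnected systems}
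\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Koopman operator at a fixed sampling time need not determine the generator of a nonlinear system, however small the sampling time is. We show that in an autonomous interconnected system the coupling removes this ambiguity. If perturbations spread between subsystems, then for every sampling time below a threshold the Koopman operator determines all subsystems and the graph, with a Lipschitz stability estimate. The threshold and the constant are independent of the number of subsystems. The couplings may be nonlinear, and no parametric model, invariant dictionary or external input is used. For affine couplings, it suffices that each subsystem is controllable or observable through its neighbours. For analytic systems and all but countably many sampling times, however large, every alias comes from a periodic symmetry. Finally, we learn the generator of a smooth network of $s$ subsystems from $m$ short noisy trajectories at a fixed sampling time, with uniform error of order $(\log s/m)^\beta$ for any $\beta<1/2$. No prescribed dictionary of polynomial size attains an algebraic rate on this class.
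\end{abstract}

\maketitle

\section{Introduction}

\noindent The Koopman operator~\cite{Koop31} describes a nonlinear flow by its linear action on observables. Extended Dynamic Mode Decomposition (EDMD; \cite{WKR15}) approximates this operator from sampled states, and generator EDMD~\cite{Klus20} approximates its generator from time derivatives. Both methods have a developed error analysis, which includes finite-data bounds~\cite{Nuske23,Fassler26} and pointwise bounds for kernel dictionaries~\cite{Kohne25}, see the survey~\cite{Mezic26}. The approximation rates deteriorate with the state dimension, which is an obstacle for large networks.

Several works use the interconnection graph to overcome this obstacle. Sparse EDMD~\cite{SK22} treats each subsystem together with all subsystems that influence it. Known equations of the subsystems serve as prior information in~\cite{Naoi26}, and state and topology are estimated jointly in~\cite{Peng26}. Our starting point is the modularized EDMD of Guo, Schaller, Worthmann and Streif~\cite{GSWS24}. They observe that the \emph{generator} of a network splits into local pieces, which can be learned separately and reused after a change of topology. Their error bounds require derivative data and a known graph. The \emph{operator} at a sampling time $\Delta>0$ does not split in this way, because within one step a subsystem is influenced along all paths that lead to it. The operator variant in~\cite{GSWS24} therefore rests on an Euler approximation. An error analysis for the operator and the identification of the coupling structure are left open there.

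Behind these problems lies a question of identifiability: does the Koopman operator of a network determine its subsystems at all? For a single system, the answer is negative. The equations
\begin{equation}\label{eq:alias}
 \dot x=1\qquad\text{and}\qquad \dot x=\big(1+\varepsilon\cos(2\pi x/\Delta)\big)^{-1},\quad |\varepsilon|<1,
\end{equation}
have the same time-$\Delta$ map $x\mapsto x+\Delta$, and the second vector field tends to the first with all derivatives as $\varepsilon\to0$. Thus a small sampling time and a smoothness bound do not give uniqueness. The ambiguity matters for transfer learning, since the two systems respond differently once a neighbour drives them.

This phenomenon is called system aliasing. For linear systems it is the ambiguity of the matrix logarithm. Phillips~\cite{Phil73} proposed to resolve it by linear restrictions on the system matrix, and Yue et al.~\cite{Yue16} studied it for sparse linear networks. For nonlinear systems, the lifting method of Mauroy and Gon\c calves~\cite{MG20} is shown to converge in a limit that includes $\Delta\to0$. The closest result to ours is the sampling theorem of Zeng et al.~\cite{Zeng22}. It assumes a suitable Koopman-invariant subspace on which the generator is bounded, and gives uniqueness among generators that satisfy a spectral constraint there. For quantum spin systems, Haah, Kothari and Tang~\cite{HKT22} learn a local Hamiltonian from its evolution over a fixed short time, with a number of experiments logarithmic in the system size. That problem has finitely many parameters per site, so an ambiguity like~\eqref{eq:alias} does not arise.

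\subsection{Contribution}
We prove a sampling theorem for nonparametric classes of autonomous networks. These include the affinely coupled systems of~\cite{GSWS24}, systems with nonlinear pairwise couplings, and arbitrary smooth systems on graphs of bounded degree. The main hypothesis is a condition on the linearization, namely that perturbations spread between subsystems. Cycles and strong couplings are allowed.

\begin{enumerate}
\item For every $\Delta\le\Delta_0$, the Koopman operator determines the vector field, and hence the graph, with Lipschitz stability at the loss of one derivative (Theorem~\ref{thm:stab}). Neither $\Delta_0$ nor the constant depends on the size of the network. For analytic systems, the spreading condition is also necessary for this estimate, apart from a degenerate case (Proposition~\ref{prop:nec}).
\item An analytic network satisfying the condition either has a periodic symmetry and is aliased at every sampling time, or it is identifiable at all but countably many sampling times (Theorem~\ref{thm:slow}). An underdamped Duffing oscillator is always aliased on its own, whereas every connected network of two or more is of the second kind.
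\item At a fixed $\Delta\le\Delta_0$, the generator can be learned from noisy samples at a nearly parametric rate, with no discretization bias and with logarithmic dependence on the number of subsystems (Theorem~\ref{thm:learn}). The graph may be unknown. If it is known, a short sequence of convex regressions suffices. Methods with a prescribed dictionary need superpolynomially many observables on the same class (Proposition~\ref{prop:lower}).
\end{enumerate}

To the best of our knowledge, no stability estimate or finite-data bound of this kind was previously available for nonlinear networks.

The proof starts from the fact that a generator commutes with its Koopman operator. Hence the difference of two aliases keeps its coupling structure when it is transported by the sampled flow. This is an overdetermined system of linear differential equations, and we show that it has no rapidly oscillating solutions. The related fact that a Hamiltonian is conserved by its own evolution is used for quantum tomography in~\cite{LZH20}. Our algebraic step is an elementary quantitative version of the classical finite-type criterion for overdetermined systems~\cite{Spencer69,Smith70}.

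\subsection{Organization of the article}
Section~\ref{sec:setting} introduces coupling structures and the spreading condition. Section~\ref{sec:stab} proves the sampling theorem, and Section~\ref{sec:slow} treats large sampling times. Section~\ref{sec:learn} contains the learning method and its error bounds. Section~\ref{sec:concl} concludes, and three auxiliary lemmas are proved in the appendix.

\subsection{Nomenclature}
We write $[1:s]=\{1,\dots,s\}$. The state space is $\R^n=E_1\oplus\dots\oplus E_s$ with $\dim E_i\le d$. For $S\subset[1:s]$, we set $E_S=\bigoplus_{i\in S}E_i$ and denote by $x_S$ the component of $x$ in $E_S$. Each block carries the Euclidean norm, and $|x|=\max_i|x_i|$. Multilinear maps carry the induced norm $\|\cdot\|$. The derivative with respect to $x_l$ is $\partial_l$, and
\[
 |g|_{k,x}=\max_{0\le a\le k}\|D^ag(x)\|,\qquad \|g\|_{C^k}=\sup_{x\in\X}|g|_{k,x},
\]
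where $\X=\X_1\times\dots\times\X_s$ is a product of closed convex sets with nonempty interior. Constants $c,C>0$ may change from line to line. They are independent of $s$, except in Subsection~\ref{subsec:nec} and Section~\ref{sec:slow}, where the system is fixed.

\section{Koopman-based representation of interconnected systems}\label{sec:setting}

\subsection{The Koopman framework}
Let $\Phi^t$ be the flow of $\dot x=F(x)$. The Koopman operator and its generator are
\[
 \mathcal K^t\varphi=\varphi\circ\Phi^t,\qquad \calL\varphi=\langle\nabla\varphi,F\rangle .
\]
Applying them to the coordinate maps shows that knowing $\mathcal K^\Delta$ is the same as knowing $\Phi^\Delta$, and knowing $\calL$ is the same as knowing $F$.

We say that $F$ lives on a digraph $\calG$ with in-neighbour sets $\calN_j$ if $F_j$ depends only on $x_j$ and $x_{\calN_j}$. It has \emph{degree at most $q$} if it lives on a digraph in which each vertex has at most $q$ in-neighbours and at most $q$ out-neighbours. We denote by $B_R(j)$ the set of vertices at distance at most $R$ from $j$, ignoring the directions of arcs.

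The product rule, the chain rule and Gronwall's inequality hold in the above norms with constants independent of $n$. In particular, if $\|F\|_{C^k}\le L$, then $|\Phi^t-\mathrm{id}|_{k,x}\le C|t|$ on bounded time intervals, as long as the trajectory stays in $\X$. If $F$ has degree at most $q$, then also $\|DF^\top\|\le(q+1)L$.

\subsection{Coupling structures}
Prior knowledge about a network typically says that certain derivatives vanish. A \emph{structure of order $p$} is a set $\calZ$ of index tuples $(j;l_1,\dots,l_a)$ with $1\le a\le p$. A vector field \emph{has structure $\calZ$} if
\begin{equation}\label{eq:structure}
 \partial_{l_1}\cdots\partial_{l_a}F_j=0\qquad\text{for all }(j;l_1,\dots,l_a)\in\calZ .
\end{equation}
Such fields form a linear space. The main examples are the following.
\begin{itemize}
\item $\Zaff=\{(j;l,l'):l,l'\neq j\}$ describes the systems of~\cite{GSWS24} on an unspecified graph,
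\begin{equation}\label{eq:affine}
 \dot x_i=f_i(x_i)+\sum_{j\ne i}G_{ij}(x_i)x_j .
\end{equation}
\item $\calZ_p$ consists of all $(j;l_1,\dots,l_p)$ with distinct entries. Every system $\dot x_i=\sum_jF_{ij}(x_i,x_j)$ has structure $\calZ_2$. \emph{Every} smooth field of degree at most $q$ has structure $\calZ_{q+1}$.
\item A set of pairs $(j;l)$ expresses that certain arcs are known to be absent.
\end{itemize}

\subsection{Spreading of perturbations}
Consider a trajectory $x(t)=\Phi^t(x^0)\in\X$, $t\in[0,\tau]$, and let $M(t)=D\Phi^t(x^0)$. For $v,\zeta\in\R^n$, the functions $v(t)=M(t)v$ and $\zeta(t)=M(t)^{-\top}\zeta$ solve the variational equation and its adjoint,
\begin{equation}\label{eq:var}
 \dot v=DF(x(t))v,\qquad\dot\zeta=-DF(x(t))^\top\zeta .
\end{equation}

\begin{ass}[Spreading at $x^0$ with constants $\tau,\gamma>0$]\label{ass:spread}
For all $v,\zeta\in\R^n$ with $|v|=|\zeta|=1$, there are $t\in[0,\tau]$ and $(j;l_1,\dots,l_a)\in\calZ$ such that
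\[
 \min\big\{|v_j(t)|,\ |\zeta_{l_1}(t)|,\dots,|\zeta_{l_a}(t)|\big\}\ge\gamma .
\]
\end{ass}

To interpret this, think of a perturbation $v\cos(\omega\langle\zeta,x\rangle)$ of the vector field with $\omega$ large. The flow transports its direction $v$ and its wave vector $\zeta$ according to~\eqref{eq:var}. The assumption says that the transported wave violates~\eqref{eq:structure} at some time.

We give two local criteria, in both of which $\gamma$ is independent of $s$. Let $F$ have degree at most $q$ and $\|F\|_{C^2}\le L$. For unit initial values, $|v(t)|$ and $|\zeta(t)|$ are then bounded below by some $c>0$, and the first two time derivatives of $v$ and $\zeta$ are bounded. We use Landau's inequality: if $|g|\le\varepsilon$ and $|\ddot g|\le C$ on an interval of length $h$, then $|\dot g|\le C'(\varepsilon/h+\sqrt\varepsilon)$ there.

\begin{prop}\label{prop:affine}
Let $F$ be of the form~\eqref{eq:affine}, and let $\dot\Psi_i=\partial_iF_i(x(t))\Psi_i$, $\Psi_i(0)=I$. Suppose that each linearized subsystem $i$ is observable through its out-neighbours or controllable from its in-neighbours, in the sense that one of the conditions
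\begin{align*}
 \max_{t\in[0,\tau]}\max_{j\ne i}|G_{ji}(x_j(t))\Psi_i(t)w|&\ge\gamma_0|w|\quad\forall w\in E_i,\\
 \max_{t\in[0,\tau]}\max_{j\ne i}|G_{ij}(x_i(t))^\top\Psi_i(t)^{-\top}w|&\ge\gamma_0|w|\quad\forall w\in E_i
\end{align*}
holds. Then Assumption~\ref{ass:spread} holds for $\Zaff$ with $\gamma=\gamma(q,L,\tau,\gamma_0)$. If some subsystem satisfies neither condition for any $\gamma_0>0$, the assumption fails.
\end{prop}

\begin{proof}
Suppose that a unit pair $v,\zeta$ violates the assumption with $\gamma=\varepsilon<c$. Since $(j;l,l)\in\Zaff$ for $j\ne l$, at each time there is an index $i$ with $|v_j(t)|,|\zeta_j(t)|<\varepsilon$ for all $j\ne i$. By continuity, $i$ does not depend on $t$. From~\eqref{eq:var} we obtain $v_i(t)=\Psi_i(t)v_i+O(\varepsilon)$ and $\dot v_j=G_{ji}v_i(t)+O(\varepsilon)$ for $j\neq i$. Landau's inequality gives $|G_{ji}\Psi_i(t)v_i|\le C\sqrt\varepsilon$. In the same way, $|G_{ij}^\top\Psi_i(t)^{-\top}\zeta_i|\le C\sqrt\varepsilon$. Hence $\gamma_0\le C\sqrt\varepsilon$, which proves the first claim.

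If subsystem $i$ satisfies neither condition, both equations in~\eqref{eq:var} have nonzero solutions that stay in $E_i$. This pair violates the assumption.
\end{proof}

\begin{prop}\label{prop:general}
Suppose that $|\partial_lF_i(x(t))^\top w|\ge\gamma_0|w|$ for all $i$, $l\in\calN_i$, $w\in E_i$ and $t\in[0,\tau]$. Suppose also that for every nonempty set $S$ of at most $p$ vertices, some vertex outside $S$ is an in-neighbour of exactly one member of $S$. Then Assumption~\ref{ass:spread} holds for $\calZ_p$ with $\gamma=\gamma(p,q,L,\tau,\gamma_0)$.
\end{prop}

\begin{proof}
Assume that $|\zeta_i(t)|\ge b$ for all $i\in S$ on an interval of length $h$, where $1\le|S|\le p$. Let $\varepsilon$ be the maximum of the blocks $|\zeta_j(t)|$, $j\notin S$, on this interval. Let $l\notin S$ be an in-neighbour of exactly one $i\in S$. Then $\dot\zeta_l=-(\partial_lF_i)^\top\zeta_i+O(\varepsilon)$, so $\gamma_0b\le C(\varepsilon/h+\sqrt\varepsilon)$. This bounds $\varepsilon$ from below. Since $\dot\zeta$ is bounded, we can add a vertex to $S$ after passing to a subinterval and decreasing $b$ and $h$ by controlled amounts.

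We start from a block with $|\zeta_i(0)|=1$ and repeat this step $p$ times. At some time, $p+1$ blocks of $\zeta(t)$ are then bounded below. Choose $j$ with $|v_j(t)|\ge c$, and $p$ of these blocks with indices different from $j$.
\end{proof}

The graph condition holds for rings and periodic nearest-neighbour lattices with side lengths larger than $2p$. Indeed, $S$ leaves two adjacent layers of the lattice empty, and a suitable vertex is found at the edge of such a gap.

\begin{rem}
A single vanishing derivative can be enough. Let $F$ be analytic and $\calZ=\{(j;l)\}$. Suppose that the linearization of the whole system is observable from $x_j$ and controllable by an input acting on $x_l$. Then $v_j(\cdot)$ and $\zeta_l(\cdot)$ are nonzero analytic functions for all $v,\zeta\ne0$. By compactness of the unit spheres, Assumption~\ref{ass:spread} holds for some $\gamma>0$.
\end{rem}

\section{A sampling theorem for interconnected systems}\label{sec:stab}

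\noindent We fix a structure $\calZ$ of order $p$ and set
\[
 k=2+pd^2(2q+1)^3 .
\]
No attempt is made to optimize this number. Let $F$ and $\tF$ have structure $\calZ$, degree at most $q$ and $C^{k+1}$-norm at most $L$. Their graphs may differ, and distances refer to the union of the two graphs. We write $\tPhi^t$ for the flow of $\tF$ and $W=\tF-F$. Constants depend only on $d,p,q,L,\tau,\gamma$.

\subsection{The commutation defect}
The failure of $W$ to be invariant under $\Phi^t$ is measured by
\[
 \Gamma^t=W\circ\Phi^t-D\Phi^t\,W .
\]
Each vector field is invariant under its own flow, so
\begin{equation}\label{eq:defect}
 \Gamma^t=\tF\circ\Phi^t-\tF\circ\tPhi^t+D(\tPhi^t-\Phi^t)\,\tF .
\end{equation}
Thus $\Gamma^t$ is small whenever the two time-$t$ maps are close. The following lemma is the central step. It bounds the highest derivative of $W$ by the lower ones and the defect.

\begin{lem}\label{lem:key}
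Let $F$ satisfy Assumption~\ref{ass:spread} at $y$, with all times $t$ taken from a finite set $\calT\subset[0,\tau]$. There are constants $C,R_0$ such that, for every $i\in[1:s]$,
\[
 \|D^kW_i(y)\|\le C\max_{t\in\calT}\Big(|W|_{k-1,y}+|W|_{k-1,\Phi^t(y)}+\max_{j\in B_{R_0}(i)}|\Gamma^t_j|_{k,y}\Big).
\]
\end{lem}

\begin{proof}
Put $A=D^kW(y)$ and, for $t\in\calT$ and $M=D\Phi^t(y)$,
\[
 \Theta^t=D^kW(\Phi^t(y))[M\,\cdot\,,\dots,M\,\cdot\,]-MA .
\]
By the chain and product rules, $\Theta^t$ differs from $D^k\Gamma^t(y)$ by at most $C(|W|_{k-1,y}+|W|_{k-1,\Phi^t(y)})$. It therefore suffices to bound $A_i$ by the blocks $\Theta_j^t$ with $j$ near $i$.

Fix $i'\in[1:s]$ and a unit vector $e\in E_{i'}$. Since $W$ has degree at most $2q$, the $(k-1)$-linear map $A[e,\cdot\,]$ takes values in $E_J$, where $J$ consists of $i'$ and its out-neighbours. It depends only on the components of its arguments in $E_U$, where $U$ consists of $J$ and all in-neighbours of $J$. We have $|J|\le2q+1$ and $|U|\le(2q+1)^2$.

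Let $(j;l_1,\dots,l_a)\in\calZ$, and choose unit vectors $e_0\in E_j$ and $e_b\in E_{l_b}$, $b\in[1:a]$. By~\eqref{eq:structure}, $D^kW_j$ vanishes whenever $e_1,\dots,e_a$ are among its arguments. Hence
\[
 \big\langle M^\top e_0,A[e,M^{-1}e_1,\dots,M^{-1}e_a,\cdot\,]\big\rangle
 =-\big\langle e_0,\Theta^t_j[e,M^{-1}e_1,\dots,M^{-1}e_a,\cdot\,]\big\rangle .
\]
We apply Lemma~\ref{lem:alg} to $A[e,\cdot\,]$ with the tuples
\[
 \lambda=(M^\top e_0)_J,\qquad u_b=(M^{-1}e_b)_U .
\]
For $v\in E_J$ and $\zeta\in E_U$, we have $\langle\lambda,v\rangle=\langle e_0,v_j(t)\rangle$ and $\langle\zeta,u_b\rangle=\langle\zeta_{l_b}(t),e_b\rangle$. So Assumption~\ref{ass:spread} gives the hypothesis of that lemma, with constant $\gamma/(2q+1)$ in Euclidean norms.

Only tuples whose vector $\lambda$ has at least this length are needed. The Peano--Baker series gives $\|M_{jl}\|\le e^{L\tau}(L\tau)^R/R!$ if $j$ and $l$ have distance at least $R$. Thus these tuples have $j\in B_{R_0-1}(i')$ for a constant $R_0$. Since $k-1>p\dim E_U\dim E_J$, Lemma~\ref{lem:alg} yields
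\[
 \|A[e,\cdot\,]\|\le C\max_{t\in\calT}\max_{j\in B_{R_0-1}(i')}\|\Theta^t_j\| .
\]
Summing over the at most $2q+1$ blocks $i'$ on which $W_i$ depends finishes the proof.
\end{proof}

The lower derivatives are controlled by an Euler estimate whose error is proportional to $W$ itself.

\begin{lem}\label{lem:euler}
Let $\Delta\le\tau$, and suppose that $\tPhi^{t}(\Phi^\sigma(y))\in\X$ for all $t,\sigma\ge0$ with $t+\sigma\le\Delta$. Then
\[
 \big|\Delta^{-1}(\tPhi^\Delta-\Phi^\Delta)-W\big|_{k-1,y}\le C\Delta\max_{\sigma\in[0,\Delta]}|W|_{k,\Phi^\sigma(y)} .
\]
\end{lem}

\begin{proof}
Differentiating $\tPhi^{\Delta-\sigma}\circ\Phi^\sigma$ in $\sigma$ gives the Alekseev--Gr\"obner formula
\begin{equation}\label{eq:AG}
 \tPhi^\Delta-\Phi^\Delta=\int_0^\Delta\big(D\tPhi^{\Delta-\sigma}\,W\big)\circ\Phi^\sigma\dd\sigma .
\end{equation}
The derivatives of $\tPhi^{\Delta-\sigma}-\mathrm{id}$ and $\Phi^\sigma-\mathrm{id}$ up to order $k$ are $O(\Delta)$. For $a\le k-1$, the $a$-th derivative of the integrand at $y$ therefore differs from $D^aW(\Phi^\sigma(y))$ by at most $C\Delta|W|_{k-1,\Phi^\sigma(y)}$. Integrating $D^{a+1}W$ along the trajectory bounds $D^aW(\Phi^\sigma(y))-D^aW(y)$ as required.
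\end{proof}

\subsection{Lipschitz stability of the generator}

\begin{thm}[Sampling theorem]\label{thm:stab}
There are $\Delta_0,C>0$, depending only on $d,p,q,L,\tau,\gamma$, with the following property. Let $F,\tF$ have structure $\calZ$, degree at most $q$ and $C^{k+1}$-norm at most $L$. Let $F$ satisfy Assumption~\ref{ass:spread} at $x^0$, and let the unit balls around $x(t)=\Phi^t(x^0)$, $t\in[0,\tau]$, lie in $\X$. Then, for every $\Delta\in(0,\Delta_0]$,
\begin{equation}\label{eq:stab}
 |F-\tF|_{k,x^0}\le\frac C\Delta\,\max_{t\in[0,\tau]}\big|\Phi^\Delta-\tPhi^\Delta\big|_{k+1,x(t)} .
\end{equation}
In particular, if the two Koopman operators at time $\Delta$ agree, then $F$ and $\tF$ agree at every such point $x^0$.
\end{thm}

\begin{proof}
Let $\eta$ be the right-hand side of~\eqref{eq:stab} without the factor $C$, and let $K=\lfloor\tau/\Delta\rfloor$. We take $\Delta_0\le\tau$ with $L\Delta_0<1$, so that all trajectories below stay in $\X$.

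By~\eqref{eq:defect}, the chain rule and the mean value theorem, $|\Gamma^\Delta|_{k,x(t)}\le C\Delta\eta$ for $t\in[0,\tau]$. The definition of $\Gamma^t$ gives $\Gamma^{t+\Delta}=\Gamma^\Delta\circ\Phi^t+(D\Phi^\Delta\circ\Phi^t)\Gamma^t$, and hence
\[
 \Gamma^{N\Delta}=\sum_{\nu=0}^{N-1}\big(D\Phi^{(N-1-\nu)\Delta}\circ\Phi^{(\nu+1)\Delta}\big)\big(\Gamma^\Delta\circ\Phi^{\nu\Delta}\big).
\]
Let $y=x(\sigma)$ with $\sigma\in[0,\Delta]$, and let $t\in\calT=\{\Delta,\dots,K\Delta\}$. The sum has at most $\tau/\Delta$ terms, so $|\Gamma^t|_{k,y}\le C\eta$. From $W=(D\Phi^tW+\Gamma^t)\circ\Phi^{-t}$ we also get
\[
 |W|_{k-1,\Phi^t(y)}\le C\big(|W|_{k-1,y}+\eta\big).
\]

Replacing $x^0$ by $y$, and a time in $[0,\tau]$ by the nearest element of $\calT$, changes $M$ and $M^{-\top}$ by $O(\Delta)$. For small $\Delta_0$, Assumption~\ref{ass:spread} thus holds at $y$ with constant $\gamma/2$ and times in $\calT$. Put $w_a=\max_{\sigma\in[0,\Delta]}|W|_{a,x(\sigma)}$. Lemmas~\ref{lem:key} and~\ref{lem:euler} give, respectively,
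\[
 w_k\le C(w_{k-1}+\eta),\qquad w_{k-1}\le|W|_{k-1,x^0}+L\Delta w_k\le\eta+C\Delta w_k .
\]
Therefore $w_k\le C\eta+C\Delta w_k$. Choosing $\Delta_0$ with $C\Delta_0\le1/2$ proves~\eqref{eq:stab}.
\end{proof}

Note that only $F$ has to satisfy the spreading condition. For example, by Proposition~\ref{prop:general} with $p=q+1$, a smooth system of scalar subsystems on a large ring, with coupling derivatives bounded away from zero, is determined among \emph{all} systems of degree at most $q$ that obey the same smoothness bound.

\subsection{Necessity of the spreading condition}\label{subsec:nec}
We now fix the system and impose no degree bound. If Assumption~\ref{ass:spread} fails for every $\gamma>0$, then by compactness there are $v,\zeta\neq0$ with
\begin{equation}\label{eq:fail}
 |v_j(t)|\,|\zeta_{l_1}(t)|\cdots|\zeta_{l_a}(t)|=0\qquad\forall t\in[0,\tau],\ (j;l_1,\dots,l_a)\in\calZ .
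\end{equation}
For analytic $F$, this property does not depend on $\tau$.

\begin{prop}\label{prop:nec}
Let $F$ be analytic with structure $\calZ$, and let $x^0$ be an interior point of $\X$. Suppose that~\eqref{eq:fail} holds for a pair with $v\ne0$ and $\langle\zeta,F(x^0)\rangle\ne0$. Let $k\ge1$ and let $\tau$ be small. Then there is $c>0$ such that, for every small $\Delta$, there are smooth fields $\tF$ with structure $\calZ$, arbitrarily $C^{k+1}$-close to $F$, with
\[
 |F-\tF|_{k,x^0}>\frac c{\Delta^2}\max_{t\in[0,\tau]}\big|\Phi^\Delta-\tPhi^\Delta\big|_{k+1,x(t)} .
\]
In particular, \eqref{eq:stab} cannot hold with $C$ independent of $\Delta$.
\end{prop}

\begin{proof}
Let $J$ and $S$ index the blocks of $v(\cdot)$ and $\zeta(\cdot)$ that do not vanish identically. By analyticity and~\eqref{eq:fail}, no tuple in $\calZ$ has $j\in J$ and $l_1,\dots,l_a\in S$. Hence every smooth function of $x_S$ with values in $E_J$ has structure $\calZ$.

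The quantity $\langle\zeta(t),F(x(t))\rangle$ is constant, and we normalize it to $1$. Near $x^0$, the equation $\langle\zeta(\theta),x-x(\theta)\rangle=0$ defines a smooth function $\theta$ of $x_S$ with $\theta(x(t))=t$ and $\nabla\theta(x(t))=\zeta(t)$. By~\eqref{eq:var}, the function $\theta\circ\Phi^\sigma-\theta-\sigma$ vanishes on the trajectory together with its gradient. Hence so does $\calL\theta-1$.

Let $V=v(\theta)e^{2\pi\ii\theta/\Delta}$, multiplied by a cutoff in $x_S$ that equals $1$ near the trajectory. Then $|V|_{k,x^0}\ge c\Delta^{-k}$ for small $\Delta$. By~\eqref{eq:AG}, the derivative of the time-$\Delta$ map with respect to the vector field, in the direction $V$, equals $\Delta e^{2\pi\ii\theta/\Delta}b(\cdot,\Delta)$ near the trajectory, where
\[
 b(\cdot,\Delta)=\int_0^1\big(D\Phi^{(1-u)\Delta}\,v(\theta)\big)\circ\Phi^{u\Delta}\;
 \exp\Big(2\pi\ii\,\frac{\theta\circ\Phi^{u\Delta}-\theta}\Delta\Big)\dd u .
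\]
This function is smooth up to $\Delta=0$. On the trajectory, $b(x(t),\Delta)=v(t+\Delta)\int_0^1e^{2\pi\ii u}\dd u=0$. Moreover, $b(\cdot,0)=v(\theta)\int_0^1e^{2\pi\ii u\calL\theta}\dd u$ has vanishing derivative there, so $D_xb(x(t),\Delta)=O(\Delta)$. The product rule gives
\[
 \big|\Delta e^{2\pi\ii\theta/\Delta}b\big|_{k+1,x(t)}\le C\Delta^{2-k}.
\]
The claim follows with $\tF=F+\varepsilon\operatorname{Re}V$ or $\tF=F+\varepsilon\operatorname{Im}V$ and $\varepsilon$ sufficiently small.
\end{proof}

\section{Identifiability under slow sampling}\label{sec:slow}

\noindent For large sampling times, aliasing occurs even in linear networks, where one may add $2\pi/\Delta$ to the frequency of an oscillating mode. We show that a symmetry of this kind is essentially the only obstruction. In this section, all vector fields are real analytic on $\R^n$ and no bound on their degree or norm is imposed. We assume that $F$ is forward complete.

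\subsection{Aliases and symmetries}
An \emph{alias} of $F$ at $\Delta$ is a field $\tF\ne F$ with structure $\calZ$ such that $\tPhi^\Delta=\Phi^\Delta$ on a nonempty open set. A \emph{$\Delta$-periodic symmetry} is a field $W\ne0$ with structure $\calZ$ such that $[F,W]=0$ and the time-$\Delta$ map of $W$ is the identity on a nonempty open set. Here $[F,W]=DW\,F-DF\,W$. Multiplying $W$ by a constant changes its period to any prescribed value.

\begin{thm}\label{thm:slow}
Let $F$ have structure $\calZ$ and satisfy Assumption~\ref{ass:spread} at one point $x^0$. There is a countable set $\calE\subset(0,\infty)$ such that, for $\Delta\notin\calE$, the aliases of $F$ at $\Delta$ are exactly the fields $F+W$ with $W$ a $\Delta$-periodic symmetry. Consequently, either $F$ has an alias at every $\Delta>0$, or it has no alias at any $\Delta\notin\calE$.
\end{thm}

\begin{proof}
If $[F,W]=0$, then $t\mapsto\Phi^t(y(t))$ is a trajectory of $F+W$ for every trajectory $y$ of $W$. So a $\Delta$-periodic symmetry gives an alias, for any $\Delta$. We prove the converse in three steps.

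\emph{Step 1: a space of constant finite dimension.} For $t\ge0$, let $\calM_t$ be the space of formal power series vector fields $W$ at $x^0$ whose pushforward $\Phi^t_*W$ satisfies~\eqref{eq:structure} as a formal series at $\Phi^t(x^0)$. It is defined by countably many linear equations. Each involves a fixed finite set of Taylor coefficients of $W$, with weights analytic in $t$. Put
\[
 Y_\Delta=\bigcap_{N\ge0}\calM_{N\Delta},\qquad Y=\bigcap_{t\ge0}\calM_t .
\]
For small $\Delta$, Assumption~\ref{ass:spread} holds with constant $\gamma/2$ and times in $\N\Delta$. Let $A$ be the lowest nonzero Taylor tensor of some $W\in Y_\Delta$. The lowest tensor of $\Phi^t_*W$ is $MA[M^{-1}\cdot\,,\dots,M^{-1}\cdot\,]$ with $M=M(t)$. We apply Lemma~\ref{lem:alg} on $\R^n$ with $\eta=0$ and the tuples $(M^\top e_0;M^{-1}e_1,\dots,M^{-1}e_a)$ from the proof of Lemma~\ref{lem:key}. It shows that $A$ has order at most $pn^2$. Thus $\dim Y_\Delta<\infty$ for small $\Delta$.

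Let $H(\Delta)$ be the infinite matrix of the equations defining $Y_\Delta$. Let $\calE_0$ be the countable set of positive zeros of those finite minors of $H$ that do not vanish identically. Each finite submatrix has constant rank outside $\calE_0$. The space $Y_\Delta$ is the algebraic dual of the quotient of the finitely supported sequences by the row span of $H(\Delta)$. This quotient has dimension
\[
 \sup_I\min_J\big(|I|-\operatorname{rank}H_J+\operatorname{rank}H_{J,I^c}\big),
\]
where $I$ and $J$ range over finite sets of columns and rows, $H_J$ consists of the rows in $J$, and $H_{J,I^c}$ omits the columns in $I$. Hence $\dim Y_\Delta$ is the same finite number for all $\Delta\notin\calE_0$.

\emph{Step 2: from sampling times to all times.} Suppose that $\Delta/N\notin\calE_0$ for all $N\in\N$. Since $Y_{\Delta/N}\subset Y_\Delta$ and the dimensions agree, these spaces are equal. So $Y_\Delta\subset\calM_t$ for all nonnegative rational multiples $t$ of $\Delta$. By continuity, $Y_\Delta=Y$.

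Let $Y'$ be the finite-dimensional space of analytic fields on $\R^n$ whose Taylor series at $x^0$ lies in $Y$. For $W\in Y'$, the field $\Phi^t_*W$ satisfies~\eqref{eq:structure} on the connected open set $\Phi^t(\R^n)$. So does its time derivative $-\Phi^t_*[F,W]$, for $t>0$ and by continuity for $t=0$. Hence $TW=[F,W]$ defines a linear map $T:Y'\to Y'$, and the pullback satisfies $(\Phi^t)^*W=e^{tT}W$ on $Y'$.

\emph{Step 3: conclusion.} Let $\calE$ consist of all positive integer multiples of elements of $\calE_0$, and of all $\Delta$ for which $\Delta T$ has an eigenvalue in $2\pi\ii\mathbb Z\setminus\{0\}$. Let $\tF$ be an alias at $\Delta\notin\calE$, and put $W=\tF-F$. By~\eqref{eq:defect}, $\Gamma^\Delta=0$ on an open set, hence everywhere. So $W$ is invariant under all $\Phi^{N\Delta}$, and its Taylor series lies in $Y_\Delta=Y$. Thus $W\in Y'$ and $e^{\Delta T}W=W$. The function $(e^z-1)/z$ has no zero on the spectrum of $\Delta T$, so $[F,W]=TW=0$.

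Finally, $t\mapsto\Phi^{\Delta-t}(\tPhi^t(x))$ is a trajectory of $W$ from $\Phi^\Delta(x)$ to $\tPhi^\Delta(x)$. These points coincide for $x$ in an open set, so $W$ is a $\Delta$-periodic symmetry.
\end{proof}

\subsection{Coupled Duffing oscillators}
Duffing networks are the main test case of~\cite{SK22,GSWS24}. With $x_i=(y_i,z_i)\in\R^2$, consider
\begin{equation}\label{eq:duffing}
 \dot y_i=z_i,\qquad\dot z_i=-c_iz_i-\alpha_iy_i-\beta_iy_i^3+u_i,\qquad u_i=\sum_{j\ne i}\gamma_{ij}y_j,
\end{equation}
where $c_i,\beta_i>0$. The function $1+\sum_i(z_i^2/2+\beta_iy_i^4/4)$ grows at most exponentially along solutions, so the system is forward complete.

\begin{prop}\label{prop:duffing}
Let $\calZ=\Zaff$. If $s=1$ and $c_1^2<4\alpha_1$, then~\eqref{eq:duffing} has an alias at every $\Delta>0$. If $s\ge2$ and the graph is connected when directions are ignored, then~\eqref{eq:duffing} has no alias at all but countably many $\Delta>0$.
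\end{prop}

\begin{proof}
In the first case, the origin is a globally attracting focus. By Poincar\'e's theorem~\cite{Arnold88}, the system is analytically conjugate to its linear part near the origin. The rotation of the linear focus gives a local periodic symmetry, and pulling it back by $\Phi^t$ extends it to $\R^2$.

In the second case, each oscillator with an in-neighbour is controllable, and each one with an out-neighbour is observable. By Proposition~\ref{prop:affine} and Theorem~\ref{thm:slow}, it remains to exclude periodic symmetries. Let $W_i=(a_i,b_i)$ have structure $\Zaff$. Then $[F,W]=0$ reads
\begin{equation}\label{eq:sym}
 b_i=\calL a_i,\qquad \calL b_i+c_ib_i+(\alpha_i+3\beta_iy_i^2)a_i=\sum_{j\ne i}\gamma_{ij}a_j .
\end{equation}
Write $a_i=\varphi_i(x_i)+\sum_{l\ne i}(A_{il}(x_i)y_l+B_{il}(x_i)z_l)$. The function $\calL a_i$ must be affine in the other subsystems. Its cubic terms give $B_{il}=0$, and its quadratic terms then give $u_i\sum_l\partial_{z_i}A_{il}\,y_l=0$. If $u_i\equiv0$, the coefficient of $y_l^3$ in the second equation of~\eqref{eq:sym} gives $A_{il}=0$. In either case, $A_{il}$ depends only on $y_i$. Applying $\partial_{y_l}^3$ and $\partial_{z_l}$, $l\neq i$, to the second equation yields
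\begin{align}
 -6\beta_lA_{il}(y_i)&=\gamma_{il}\Big(\partial_{y_l}^3\varphi_l(x_l)+\sum_{j\ne l}A_{lj}'''(y_l)y_j\Big),\label{eq:sym1}\\
 2z_iA_{il}'+(c_i-c_l)A_{il}&=\gamma_{il}\big(\partial_{z_l}\varphi_l(x_l)-\partial_{z_i}\varphi_i(x_i)\big).\label{eq:sym2}
\end{align}
By~\eqref{eq:sym1}, all $A_{il}$ are affine, and a second use of~\eqref{eq:sym1} shows that they are constant. Every vertex lies on an arc, so~\eqref{eq:sym2} gives $\varphi_i=\kappa_iz_i+\psi_i(y_i)$ with constants $\kappa_i$. The coefficient of $z_i^2$ in~\eqref{eq:sym} gives $\psi_i''=0$. Then $A_{il}=0$ by~\eqref{eq:sym1}, and all $\kappa_i$ equal one number $\kappa$ by~\eqref{eq:sym2}.

After subtracting $\kappa F$, we have $a_i=\lambda_iy_i+\mu_i$. The coefficients of $y_i^3$ and $y_i^2$ in~\eqref{eq:sym} give $\lambda_i=\mu_i=0$. Thus $W=\kappa F$. Since $\det D\Phi^t=\exp(-t\sum_ic_i)$, no such field is a periodic symmetry.
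\end{proof}

\section{Finite-data error bounds at a fixed sampling time}\label{sec:learn}

\noindent We now assume that each $\X_i$ contains a unit ball and lies in the ball of radius $L$ around the origin. Let $\rho$ be the uniform distribution on $\X$, and let $\|\cdot\|_2$ be the norm of $L^2(\rho)$. For a digraph $\calG$ of degree at most $q$ and an integer $r>k+1$, let $\calF_\calG$ be the set of fields that live on $\calG$, have structure $\calZ$, satisfy $\|F\|_{C^r}\le L$ and leave $\X$ forward invariant. Invariance means that $F(x)$ lies in the tangent cone of $\X$ at every $x$, so $\calF_\calG$ is convex. Let $\calF$ be the union of these sets over all $\calG$.

The data are $m$ independent, identically distributed trajectories of some $F\in\calF$, sampled with period $\Delta$:
\[
 x^\mu\sim\rho,\qquad y^{\mu,N}=\Phi^{N\Delta}(x^\mu)+\xi^{\mu,N},\qquad\mu\in[1:m],\ N\in[1:K],
\]
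where $K=\lfloor\tau/\Delta\rfloor$. The initial states are known, and the noise satisfies $\mathbb E[\xi^{\mu,N}\mid x^\mu]=0$ and $|\xi^{\mu,N}|\le L$.

\subsection{Learning the generator from sampled states}
A \emph{model} $h$ assigns to each candidate $\tF$ in a set $\calC$ predictions $h^N(\tF):\X\to\R^n$ of the state at time $N\Delta$. Its \emph{fit} on $\calC$ is any minimizer, up to an additive tolerance $1/m$, of
\begin{equation}\label{eq:fit}
 \max_{j,N}\frac{Q_{jN}(\tF)-\inf_\calC Q_{jN}}{(N\Delta)^2},\qquad
 Q_{jN}(\tF)=\frac1m\sum_{\mu=1}^m\big|h_j^N(\tF)(x^\mu)-y_j^{\mu,N}\big|^2 .
\end{equation}
The exact model is $h^N(\tF)=\tPhi^{N\Delta}$. Its linearization at a field $F'$ with flow $\Phi_{F'}^t$ is $\Lambda^t_{F'}(\tF)=\Phi^t_{F'}+z(t)$ at $t=N\Delta$, where
\[
 \dot z=DF'(\Phi^t_{F'})z+(\tF-F')(\Phi^t_{F'}),\qquad z(0)=0 .
\]
Taylor's formula and Gronwall's inequality give
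\begin{equation}\label{eq:remainder}
 |\tPhi^t-\Lambda^t_{F'}(\tF)|\le Ct\,\|\tF-F'\|_{C^1}^2,\qquad t\in[0,\tau].
\end{equation}
The linearized model is affine in $\tF$, so its fit on a convex set is a convex problem. The linearization at $F'=0$ is the Euler model $\mathrm{id}+t\tF$, which underlies the operator variant in~\cite{GSWS24}. We use it only to initialize a Gauss--Newton iteration. For linear networks, such an iteration was used in~\cite{Yue16}.

\begin{algorithm}
\caption{Learning the generator on a known graph}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(x^\mu,y^{\mu,N})$ and the set $\calF_\calG$.
\STATE Let $F^{(0)}$ be the fit of the Euler model on $\calF_\calG$, using only $N=1$.
\STATE Set $\calC=\{\tF\in\calF_\calG:\|\tF-F^{(0)}\|_{C^1}\le\sqrt\Delta\}$.
\FOR{$\nu=1,\dots,\lceil\log_2m\rceil$}
\STATE Let $F^{(\nu)}$ be the fit of $\Lambda_{F^{(\nu-1)}}$ on $\calC$, using all $N\in[1:K]$.
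\ENDFOR
\STATE Return the last iterate.
\end{algorithmic}
\end{algorithm}

\subsection{Error bounds}
Regression controls the error of each subsystem in the mean. We therefore need a version of Theorem~\ref{thm:stab} for the distance
\[
 \varrho(F,\tF)=\max_{j\in[1:s]}\ \max_{N\in[1:K]}\ \frac{\|\Phi_j^{N\Delta}-\tPhi_j^{N\Delta}\|_2}{N\Delta}.
\]

\begin{lem}\label{lem:mean}
Let $\alpha\in(0,1)$ and $r\ge r_0(\alpha,d,p,q)$. There are $\Delta_0,C>0$, independent of $s$, such that the following holds for all $\Delta\le\Delta_0$. If $F\in\calF$ satisfies Assumption~\ref{ass:spread} at every point of $\X$, then
\[
 \|F-\tF\|_{C^k}\le C\varrho(F,\tF)^\alpha\qquad\forall\tF\in\calF .
\]
\end{lem}

\begin{proof}
We use the localized maps and the seminorms $[\,\cdot\,]_S$ of Lemma~\ref{lem:interp}, with exponent $\theta=\sqrt\alpha$. Write $\varrho=\varrho(F,\tF)$ and note that $\varrho\le2L$. Let $t=N\Delta$ with $N\in[1:K]$, and let $|S|\le2q+1$.

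By Lemma~\ref{lem:local}, the maps $\Phi^t_j$, $W_j\circ\Phi^t$ and $g_j^t=(\tPhi^t_j-\Phi^t_j)/t$ are localized at $j$, uniformly in $t$. Hence $[g_j^t]_S\le C\varrho^\theta$. The map $D\Phi^t_j\,W$ is localized as well. Indeed, by Lemma~\ref{lem:interp}(i) we may replace $\Phi_j^t$ by $(\Phi^t_j)_R$, and $D(\Phi_j^t)_R\,W$ depends only on the blocks in $B_{R+1}(j)$. So $\Gamma_j^t$ is localized. By~\eqref{eq:defect}, $\|\Gamma^t_j\|_2\le C\varrho+C[g^t_j]_\emptyset\le C\varrho^\theta$. A second use of Lemma~\ref{lem:interp} gives $[\Gamma^t_j]_S\le C\varrho^\alpha$.

For small $\Delta_0$, there is a set $\calT\subset\{\Delta,\dots,K\Delta\}$, of cardinality bounded independently of $\Delta$, which is so dense in $[0,\tau]$ that Assumption~\ref{ass:spread} holds on $\X$ with constant $\gamma/2$ and times in $\calT$. Since $\X$ is invariant, Lemmas~\ref{lem:key} and~\ref{lem:euler} give, for all $i$ and $x\in\X$,
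\begin{align*}
 |W_i|_{k,x}&\le C\|W\|_{C^{k-1}}+C\sum_{t\in\calT}\sum_{j\in B_{R_0}(i)}|\Gamma_j^t|_{k,x},\\
 |W_i|_{k-1,x}&\le|g_i^\Delta|_{k,x}+C\Delta\|W\|_{C^k}.
\end{align*}
The left-hand sides depend only on $x_S$, where $S$ consists of $i$ and its in-neighbours. We take the supremum over $x_S$, integrate over the remaining blocks and maximize over $i$. This gives
\[
 \|W\|_{C^k}\le C\|W\|_{C^{k-1}}+C\varrho^\alpha,\qquad\|W\|_{C^{k-1}}\le C\varrho^\theta+C\Delta\|W\|_{C^k},
\]
and the claim follows for small $\Delta_0$.
\end{proof}

\begin{thm}\label{thm:learn}
Let $\beta\in(0,1/2)$. There are $r=r(\beta,d,p,q)$ and $\Delta_0=\Delta_0(\beta,d,p,q,L,\tau,\gamma)>0$ with the following property. Fix $\Delta\le\Delta_0$, and let $F\in\calF$ satisfy Assumption~\ref{ass:spread} at every point of $\X$. Let $\widehat F$ be either
\begin{enumerate}
\item[(i)] the fit of the exact model on $\calF$, which does not use the graph, or
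\item[(ii)] the output of Algorithm~\ref{alg} for a digraph $\calG$ with $F\in\calF_\calG$.
\end{enumerate}
Then, for all $m\in\N$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:rate}
 \mathbb P\bigg(\|\widehat F-F\|_{C^1}\le C\Big(\frac{\log(2s/\delta)}m\Big)^{\beta}\bigg)\ge1-\delta,
\end{equation}
where $C$ depends only on $\beta,d,p,q,L,\tau,\gamma$ and $\Delta$.
\end{thm}

\begin{proof}
Put $b=4(q+1)d/r$. Choose $\alpha\in[3/4,1)$ and then $r$ such that Lemma~\ref{lem:mean} applies and $\alpha/(2+2b)\ge\beta$. Let $\bar m=m/\log(2s/\delta)$. Since $\|\widehat F-F\|_{C^1}\le2L$, we may assume that $\bar m$ exceeds a constant depending on $\Delta$. In this proof, $C$ is independent of $\Delta$.

\emph{Step 1: covering numbers.} Fix $j$ and $N$. By Lemma~\ref{lem:local}, the map $\tPhi_j^{N\Delta}$ is determined up to $C\varepsilon$ by $\varepsilon$-approximations of the components $\tF_l$, $l\in B_R(j)$, as soon as $(L\tau)^R/R!\le\varepsilon$. For the least such $R$, the size of $B_R(j)$ grows more slowly than any power of $1/\varepsilon$. Each vertex in this ball and its in-neighbours can be specified in at most $(s+1)^{q+1}$ ways. Each $\tF_l$ lies in a $C^r$-ball in at most $(q+1)d$ variables, whose logarithmic covering number in the supremum norm is at most $C\varepsilon^{-(q+1)d/r}$ \cite[Theorem~2.7.1]{VW96}. So the logarithmic covering number of $\{\tPhi_j^{N\Delta}:\tF\in\calF\}$ is at most $C\varepsilon^{-b/2}\log(2s)$.

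For $F',\tF\in\calF_\calG$, the field $F''=F'+\varepsilon(\tF-F')$ lies in $\calF_\calG$, and~\eqref{eq:remainder} gives
\[
 \Lambda^t_{F'}(\tF)=\Phi^t_{F'}+\varepsilon^{-1}\big(\Phi^t_{F''}-\Phi^t_{F'}\big)+O(\varepsilon).
\]
Hence pairs from an $\varepsilon^2$-cover of the flows yield a $C\varepsilon$-cover of the linearizations. The set $\mathcal H_{jN}$ of all exact and linearized predictions of block $j$ at time $N\Delta$ is thus uniformly bounded and has logarithmic covering number at most $C\varepsilon^{-b}\log(2s)$.

\emph{Step 2: concentration.} For a bounded map $g$, the variable
\[
 |g(x^\mu)-y_j^{\mu,N}|^2-|\xi_j^{\mu,N}|^2
\]
is bounded, has mean $\|g-\Phi_j^{N\Delta}\|_2^2$, and has variance at most $C$ times its mean. Let $Z_{jN}(g)$ be its average over $\mu$. We apply Bernstein's inequality and a union bound over $j$, $N$ and a cover at scale $\varepsilon=\bar m^{-1/(1+b)}$. With probability at least $1-\delta$,
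\begin{equation}\label{eq:event}
 \tfrac12\|g-\Phi_j^{N\Delta}\|_2^2-\kappa^2\le Z_{jN}(g)\le\tfrac32\|g-\Phi_j^{N\Delta}\|_2^2+\kappa^2
\end{equation}
for all $j,N$ and $g\in\mathcal H_{jN}$, where $\kappa^2=C\log(2K)\,\bar m^{-1/(1+b)}$. We work on this event and may assume $\kappa\le\Delta^2$.

Consider any of our models. Suppose that $F\in\calC$ and $\|h^N_j(F)-\Phi_j^{N\Delta}\|_2\le N\Delta e$ for all $j,N$ in use. By~\eqref{eq:event}, $\inf_{\tF\in\calC}Z_{jN}(h_j^N(\tF))$ lies between $-\kappa^2$ and $\frac32(N\Delta e)^2+\kappa^2$. The criterion~\eqref{eq:fit} is therefore at most $\frac32e^2+2\kappa^2/\Delta^2$ at $F$, and at most $1/m$ larger at the fit $\widehat F$. Using~\eqref{eq:event} again, we obtain
\begin{equation}\label{eq:oracle}
 \|h_j^N(\widehat F)-\Phi_j^{N\Delta}\|_2\le CN\Delta\,(e+\kappa/\Delta).
\end{equation}

\emph{Step 3: the two estimators.} In case (i), we have $e=0$. Hence $\varrho(F,\widehat F)\le C\kappa/\Delta$, and Lemma~\ref{lem:mean} gives~\eqref{eq:rate}.

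In case (ii), let $e_\nu=\|F^{(\nu)}-F\|_{C^1}$. For the Euler model with $N=1$, \eqref{eq:oracle} applies with $e=C\Delta$ and yields $\|F_j^{(0)}-F_j\|_2\le C\Delta$. Lemma~\ref{lem:interp} gives $e_0\le C\Delta^\alpha\le\sqrt\Delta$ for small $\Delta_0$. Thus $F\in\calC$, and $e_\nu\le2\sqrt\Delta$ for all $\nu$.

In step $\nu$, \eqref{eq:oracle} applies with $e=Ce_{\nu-1}^2$ by~\eqref{eq:remainder}. Using~\eqref{eq:remainder} also for $\tF=F^{(\nu)}$, we get $\varrho(F,F^{(\nu)})\le C(e_{\nu-1}^2+e_\nu^2+\kappa/\Delta)$. By Lemma~\ref{lem:mean},
\[
 e_\nu\le C\big(e_{\nu-1}^{2\alpha}+e_\nu^{2\alpha}+(\kappa/\Delta)^\alpha\big)\le C\Delta^{1/4}(e_{\nu-1}+e_\nu)+C(\kappa/\Delta)^\alpha .
\]
For small $\Delta_0$, this implies $e_\nu\le\frac12e_{\nu-1}+C(\kappa/\Delta)^\alpha$. After $\lceil\log_2m\rceil$ steps, we arrive at~\eqref{eq:rate}.
\end{proof}

\begin{rem}[Graph recovery and transfer learning]
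Let $\varepsilon$ be the error bound in~\eqref{eq:rate}. Keeping the arcs with $\sup_\X\|\partial_l\widehat F_j\|>\varepsilon$ produces no false arc and finds every arc of strength greater than $2\varepsilon$. For the systems~\eqref{eq:affine}, we have $G_{ij}=\partial_jF_i$ and $f_i=F_i-\sum_jG_{ij}x_j$, so each of these functions is recovered up to $C\varepsilon$. They are the coefficients of the local generators in~\cite{GSWS24}. Suppose that the learned pieces are reassembled on any other graph of bounded degree and of any size. By Gronwall's inequality, the trajectory error on $[0,T]$ is then at most $Ce^{CT}\varepsilon$, as long as the true and predicted states remain in their domains.
\end{rem}

\subsection{Comparison with prescribed dictionaries}
In EDMD, and in the sparse, localized and modularized operator variants compared in~\cite{GSWS24}, the one-step prediction of a coordinate is a linear combination of regressors chosen in advance. The next result bounds their number from below, even if the graph is known. Its proof adapts Barron's orthogonality argument for ridge functions~\cite{Barron93}.

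\begin{prop}\label{prop:lower}
Let $d=1$, $q=2$, $\X_i=[-1,1]$ and $\calZ=\Zaff$. For each $r$, there are $L,\tau,\gamma$ such that the following holds for every fixed $\Delta\in(0,1]$ and all small $\varepsilon>0$. There are a tree $\calG$ with $s\le1/\varepsilon$ vertices and a finite subset of $\calF_\calG$, whose members satisfy Assumption~\ref{ass:spread} on $\X$, such that every subspace $\mathbb V\subset L^2(\rho)$ within distance $\varepsilon$ of all their maps $\Phi_1^\Delta$ satisfies
\[
 \dim\mathbb V\ge\exp\big(\varepsilon^{-c/\log\log(1/\varepsilon)}\big),\qquad c=c(r,\Delta)>0 .
\]
\end{prop}

\begin{proof}
Take a complete binary tree of depth $h\ge1$, with arcs directed towards the root $1$. For $\sigma\in\{1,2\}^{2^h}$, consider $\dot w_i=-2w_i+\sum_{l\in\calN_i}g_lw_l$, where $g_l=\sigma_l/4$ if $l$ is a leaf and $g_l=1/4$ otherwise. We use the coordinates
\[
 x_1=w_1+\omega^{-r-1}\sin(\omega w_1),\qquad x_i=w_i\ \ (i\ne1),\qquad\omega=\pi e^{2\Delta}h!\,(4/\Delta)^h .
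\]
The root has no out-neighbour, so the transformed system is of the form~\eqref{eq:affine}. Its $C^r$-norm is bounded in terms of $r$, it leaves $\X$ invariant, and all its gains are at least $1/8$. Proposition~\ref{prop:affine} gives the spreading condition.

The coefficient of a leaf $x_l$ in $w_1(\Delta)$ is $\pi\sigma_l/\omega$. Hence
\[
 \Phi_1^\Delta=w_1(\Delta)+\frac{\omega^{-r-1}}{\sqrt2}\,u_\sigma,\qquad u_\sigma=\sqrt2\,\sin\Big(\pi\sum_{l\text{ leaf}}\sigma_lx_l+\chi\Big),
\]
where $\chi$ depends neither on $\sigma$ nor on the leaves. The $u_\sigma$ are orthonormal. They are all orthogonal to $w_1(\Delta)$, since each summand of $w_1(\Delta)$ is independent of at least one leaf. Projecting onto their span, we see that the mean of $\operatorname{dist}(\Phi_1^\Delta,\mathbb V)^2$ over $\sigma$ is at least
\[
 \tfrac12\,\omega^{-2r-2}\big(1-2^{-2^h}\dim\mathbb V\big).
\]
Choose the largest $h$ with $\omega^{-r-1}>2\varepsilon$. Then $\dim\mathbb V>2^{2^h-1}$ and $s\le\omega\le1/\varepsilon$. Since $\log\omega=O(h\log h)$, we have $h\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$.
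\end{proof}

In kernel EDMD with a fixed kernel and centres at the initial states, the number of regressors is the number of samples, so the bound applies to the amount of data. On the same family, and for $\Delta\le\Delta_0$, Theorem~\ref{thm:learn} needs only $O(\varepsilon^{-1/\beta}\log(1/\varepsilon))$ trajectories at a fixed confidence level.

\section{Conclusion and outlook}\label{sec:concl}

\noindent We showed that the Koopman operator of an interconnected system at one sampling time determines its subsystems, provided that perturbations spread through the network. For sampling times below a threshold, the dependence is stable uniformly in the size of the network. The local generators needed for modular modelling can thus be learned from sampled states of the coupled system, without derivative data and without knowing the graph.

Several questions remain open. Our smoothness requirements are far from optimized. Theorem~\ref{thm:slow} is qualitative, and it would be useful to know how stability degrades for large sampling times. Theorem~\ref{thm:learn} uses short trajectories in an invariant set, and we have not obtained its logarithmic dependence on $s$ from snapshot pairs alone. Finally, our estimator for an unknown graph requires nonconvex optimization, and we do not know an efficient method with the same guarantee.

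\appendix
\section{Auxiliary results}

\noindent In the first lemma, all vector norms are Euclidean.

\begin{lem}\label{lem:alg}
Consider a family of tuples $(\lambda;u_1,\dots,u_a)$ with $1\le a\le p$, where $\lambda\in\R^{N'}$ and $u_b\in\R^N$ have norm at most $B$. Suppose that for all unit vectors $v\in\R^{N'}$ and $\zeta\in\R^N$, some tuple satisfies
\[
 |\langle\lambda,v\rangle|\ge\gamma,\qquad|\langle\zeta,u_b\rangle|\ge\gamma\quad\forall b\in[1:a].
\]
Let $A:(\R^N)^k\to\R^{N'}$ be symmetric and $k$-linear, where $k>pNN'$. If $\|\langle\lambda,A[u_1,\dots,u_a,\cdot\,]\rangle\|\le\eta$ for every tuple, then $\|A\|\le C\eta$ with $C=C(N,N',p,B,\gamma)$.
\end{lem}

\begin{proof}
We prove the following statement by induction on $h\in[0:N]$: the conclusion holds for every order $k>phN'$, provided that in addition $\|A[y,\cdot\,]\|\le\eta|y|$ for all $y$ in a subspace $Y$ of codimension $h$. For $h=0$, the additional hypothesis alone gives the conclusion. For $h=N$, the statement is the lemma.

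Let $h\ge1$, and fix a unit vector $\zeta\perp Y$. We choose $N'$ tuples successively, each time applying the hypothesis to $\zeta$ and a unit vector $v$ orthogonal to the vectors $\lambda$ chosen so far. The resulting vectors $\lambda_1,\dots,\lambda_{N'}$ have determinant at least $\gamma^{N'}$ in modulus. Hence $|w|\le C\max_\nu|\langle\lambda_\nu,w\rangle|$ for all $w\in\R^{N'}$. Let $u_1,\dots,u_Q$, with $Q\le pN'$, list all vectors $u_b$ of the chosen tuples, with repetitions. By the symmetry of $A$,
\[
 \|A[u_1,\dots,u_Q,\cdot\,]\|\le C\eta .
\]
We remove these arguments one at a time. Suppose that $\|A[u_1,\dots,u_\nu,\cdot\,]\|\le C\eta$, and set $A'=A[u_1,\dots,u_{\nu-1},\cdot\,]$. Since $|\langle\zeta,u_\nu\rangle|\ge\gamma$, the vector $u_\nu$ has distance at least $\gamma$ from $Y$. Therefore $\|A'[y,\cdot\,]\|\le C\eta|y|$ on $Y\oplus\R u_\nu$, which has codimension $h-1$. The order of $A'$ exceeds $p(h-1)N'$, and for $h\ge2$ the map $A'$ inherits the bounds for all tuples with $C\eta$ in place of $\eta$. The induction hypothesis gives $\|A'\|\le C\eta$. After $Q$ steps, we obtain $\|A\|\le C\eta$.
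\end{proof}

The remaining lemmas use the setting of Section~\ref{sec:learn}. The first is a classical analogue of the Lieb--Robinson bound~\cite{LR72}.

\begin{lem}\label{lem:local}
Let $F,\tF\in\calF$, $x,\widetilde x\in\X$ and $R\ge1$, and measure distances in any digraph on which $F$ lives. If $x_l=\widetilde x_l$ and $\|F_l-\tF_l\|_{C^0}\le\varepsilon$ for all $l\in B_{R-1}(j)$, then
\[
 |\Phi_j^t(x)-\tPhi_j^t(\widetilde x)|\le\varepsilon te^{Lt}+2L\,\frac{(Lt)^R}{R!}\qquad\forall t\ge0 .
\]
\end{lem}

\begin{proof}
Let $w_a(t)$ be the maximum of $|\Phi_l^t(x)-\tPhi^t_l(\widetilde x)|$ over $l\in B_a(j)$. Then $w_R\le2L$, and $w_a(t)\le\varepsilon t+L\int_0^tw_{a+1}(\sigma)\dd\sigma$ for $a<R$. Iterating this inequality gives the claim.
\end{proof}

Fix a digraph of degree at most $2q$, so that $|B_R(j)|\le(4q+1)^R$. We call $g:\X\to E_j$ \emph{localized at $j$} if $\|g\|_{C^{r-1}}\le C$ and, for every $\lambda>0$,
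\[
 |g(x)-g(\widetilde x)|\le C_\lambda e^{-\lambda R}\quad\text{whenever $x$ and $\widetilde x$ agree on $B_R(j)$},
\]
with constants independent of $s$ and $\Delta$. Let $g_R$ be the average of $g$ over all blocks outside $B_R(j)$, and set
\[
 [g]_S=\Big(\int_\X\sup_{x_S}|g|_{k,x}^2\dd\rho\Big)^{1/2}.
\]

\begin{lem}\label{lem:interp}
Let $\theta\in(0,1)$ and $r\ge r_0(\theta,d,p,q)$. If $g$ is localized at $j$, then
\begin{enumerate}
\item[(i)] $\|g-g_R\|_{C^k}\le C_\lambda e^{-\lambda R}$ for every $\lambda>0$, and
\item[(ii)] $[g]_S\le C\|g\|_2^\theta$ whenever $|S|\le2q+1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\|f\|_{C^{r-1}}\le C$, $x\in\X$ and $h\in(0,1]$. The set $x+h(\X-x)\subset\X$ contains a ball of radius $h$ within distance $2Lh$ of $x$. On this ball, $f$ differs from its Taylor polynomial of degree $r-2$ at $x$ by at most $Ch^{r-1}$. The derivatives of a polynomial are bounded in terms of its supremum on a ball. By restriction to lines and polarization, the constants do not depend on the dimension. Hence
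\begin{equation}\label{eq:int1}
 |f|_{k,x}\le Ch^{-k}\big(\|f\|_{C^0}+h^{r-1}\big).
\end{equation}
Now freeze all blocks except a set with at most $\nu=(2q+1+k)d$ scalar variables. By the equivalence of norms on polynomials in $\nu$ variables, the restricted function satisfies
\begin{equation}\label{eq:int2}
 |f|_{k,x}\le Ch^{-k}\big(h^{-\nu/2}\|f\|_{L^2}+h^{r-1}\big).
\end{equation}
Optimizing over $h$ turns~\eqref{eq:int1} and~\eqref{eq:int2} into the bounds $C\|f\|_{C^0}^{1-k/(r-1)}$ and $C\|f\|_{L^2}^{\theta'}$, where $\theta'=(r-1-k)/(r-1+\nu/2)$. We choose $r_0$ such that $\theta'>\theta$.

The first bound, applied to $f=g-g_R$, proves (i). For (ii), we bound $|g_R|_{k,x}$ by a sum of at most $C(4q+1)^{kR}$ block derivatives $\|\partial_{l_1}\cdots\partial_{l_a}g_R(x)\|$ with $a\le k$. To each of them we apply the second bound in the blocks $S\cup\{l_1,\dots,l_a\}$. Integrating over the other blocks, and using Jensen's inequality and $\|g_R\|_2\le\|g\|_2$, we obtain with (i) that
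\[
 [g]_S\le C(4q+1)^{kR}\|g\|_2^{\theta'}+C_\lambda e^{-\lambda R}.
\]
It suffices to treat $0<\|g\|_2<1$. The choice $R=\lceil\lambda^{-1}\log(1/\|g\|_2)\rceil$ with $\lambda=k\log(4q+1)/(\theta'-\theta)$ gives (ii).
\end{proof}

\end{document}
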